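\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\Ad}{\mathcal A^{\dagger}}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathrm E}
\newcommand{\e}{\epsilon}
\newcommand{\conv}{\operatorname{conv}}

\title{A First Order Theory of Multiterminal Source Coding\\
with Unbounded Auxiliary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana described the achievable regions of twelve source coding problems, with
memoryless finite alphabet sources, separate encoders and one decoder, by a
union over all block lengths $n$. We replace that union by a first order
(single-letter) description, exact up to closure. It uses one source letter, a
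fixed number of finite auxiliary variables, and a stationarity condition of the
kind that Salek and Smith gave for the broadcast channel. The auxiliary
alphabets are not bounded, and no algorithm results. The description extends to
memoryless source networks with several decoders and, with one decoder, to
Markov sources whose transition rows have a common support. Before closure it
contains the convex hull of Jana's regions and can be strictly larger: in a
three encoder example, nine-letter auxiliaries attain an optimum that his $n$-th
region misses by $\Theta(1/n)$. For fixed alphabets, we also show that his
regions converge uniformly over all sources and all $[0,1]$-valued distortion
criteria, though we obtain no rate. Finally, for strictly positive memoryless
sources and one decoder, the region is not enlarged by a conference of
$k_n=o(n)$ bits among the encoders, provided the failure probability is
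$2^{-\omega(k_n)}$.
\end{abstract}

\section{Introduction}

In \cite{Jana}, Jana treated twelve problems in which finite alphabet memoryless
sources are encoded separately and decoded jointly. Some sources are recovered
losslessly, the others are subject to distortion criteria, and side information
may be coded, uncoded, both or absent. His main theorem is that the achievable
region $\A$ is the closure of $\A^*=\bigcup_n\A_n^*$, where $\A_n^*$ involves
$n$ source letters. The usual first order candidate, the inner bound of Berger
and Tung \cite{Berger,Tung}, is too small \cite{KM,SP}, and the outer bound of
Wagner and Anantharam \cite{WA} is known to be tight only in special cases. For
capacity regions, exact descriptions with a fixed number of unbounded
auxiliaries have since been found. Li \cite{Li} gave logical formulas with
alternating quantifiers for a broad class of networks. Salek and Smith \cite{SS}
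gave a much simpler formula for the broadcast channel, built from a forward
state, backward states and a stationarity condition.

We show that all twelve problems have a first order description, exact up to
closure. The forward and backward states, and the random phase in the outer
bound, follow \cite{SS}. Source coding raises three further issues. The forward
state is divided among encoders that cannot communicate. The backward state must
actually be produced by the decoder, since reconstructions depend on it, whereas
in \cite{SS} it is needed only for the analysis. And when the source has memory,
the encoders cannot start in the stationary law. Our theorem covers memoryless
sources with several decoders, the extension proposed at the end of \cite{Jana},
where a lossless source is to be recovered by each decoder that hears it. It
also covers Markov sources that satisfy conditions (S1) and (S2) below.

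The auxiliary alphabets are finite but unbounded, so we do not claim that $\A$
is computable. The description nevertheless does more than restate \cite{Jana}.
We exhibit a boundary point that it attains with nine-letter auxiliaries and
that lies outside the convex hull of $\A^*$. We then strengthen Jana's theorem
in two more ways, in its original setting. For fixed alphabets and normalized
distortion criteria, the convergence of $\A_n^*$ is uniform. For strictly
positive sources, the outer bound survives a sublinear conference among the
encoders if the failure probability is small enough relative to its length.

The problems are posed in Sec.~\ref{sec:prob} and the coding theorems are stated
in Sec.~\ref{sec:results}. Sec.~\ref{sec:funda} contains the underlying coding
principle, and Secs.~\ref{sec:proof}--\ref{sec:unif} contain the proofs.
Conferencing is treated in Sec.~\ref{sec:conf}, and Sec.~\ref{sec:end}
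concludes.

\section{Multiterminal Problems}
\label{sec:prob}

\subsection{Notation}

All alphabets are finite and logarithms are binary. Let $I_K=\{1,\dots,K\}$. A
bar denotes a full vector, as in $\bar X$, and $X_I$ is the subvector indexed by
$I$. For rates, however, $R_I=\sum_{m\in I}R_m$. We write
$x(s;t)=(x(s),\dots,x(t))$ and $x^n=x(1;n)$. The binary entropy function is $h$,
and $\|\mu-\nu\|=\max_C|\mu(C)-\nu(C)|$. The set $\A+\e$ is obtained from $\A$
by adding $\e$ to every coordinate.

\subsection{Sources and Codes}

There are $N'$ terminals, and terminal $m$ observes $\{X_m(t)\}$. The first $N$
terminals have encoders, and the others supply uncoded side information. There
are finitely many decoders. Decoder $j$ hears a nonempty set $E_j$ of terminals,
and every encoder is heard by some decoder. A \emph{cut} is a pair $(j,I)$ with
$\emptyset\ne I\subseteq E_j\cap I_N$.

The source $\{\bar X(t)\}$ is a stationary Markov chain with kernel
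$p(\bar x|\bar y)$. We assume:
\begin{itemize}
\item[(S1)] The support of $p(\cdot|\bar y)$ is the same for all $\bar y$.
\item[(S2)] For each $j$, the $E_j$-marginal of $p(\cdot|\bar y)$ depends only
on $y_{E_j}$.
\end{itemize}
Every memoryless source $p(\bar x)$ satisfies both conditions. Condition (S2) is
also automatic for a decoder that hears all terminals.

Fix a set $J\subseteq I_N$ of lossless sources. A code of length $n$ has
encoders $f_m:\X_m^n\to\mathcal M_m$, $m\in I_N$, with rates
$\rho_m=\frac1n\log|\mathcal M_m|$. Decoder $j$ receives $f_m(X_m^n)$ for
$m\in E_j\cap I_N$ and $X_m^n$ for $m\in E_j\setminus I_N$. It estimates
$X^n_{J\cap E_j}$, as in the normal source networks of \cite{CK}, and it also
outputs a sequence $Y_j^n\in\mathcal Y_j^n$. Each distortion criterion
$d_l:\bar\X\times\mathcal Y_{j(l)}\to[0,1]$, $l\in I_L$, refers to one decoder
$j(l)$. Any bounded criterion can be scaled to this range. Put
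\[
\Delta_l=\frac1n\sum_{t=1}^n\E\,d_l(\bar X(t),Y_{j(l)}(t)).
\]
A pair $(\bar R,\bar D)$ belongs to $\A$ if, for every $\e>0$ and all large $n$,
some code has $\rho_m\le R_m+\e$, has $\Delta_l\le D_l+\e$, and estimates each
block $X^n_{J\cap E_j}$ with error probability at most $\e$. The set $\A$ is
closed.

Problem `TPC' of \cite{Jana} has a memoryless source, one decoder that hears
everything, $N=M+K$ and $N'=N+1$. Terminals in $I_M$ are sources, the next $K$
are coded side information, and $X_{N+1}=S$. Further, $J\subseteq I_M$ and
$\mathcal Y=\X_{I_M\setminus J}$. The other eleven problems arise by taking
$J=I_M$ or $J=\emptyset$, by taking $K=0$, or by making $S$ constant.

\subsection{Higher Order Descriptions}

Let $\A_n^\circ$ be the Berger--Tung region of order $n$, defined as follows.
Choose $\bar U$ with conditional law $\prod_m q_m(u_m|x_m^n)$, where $U_m=X_m^n$
for $m\in J$ and for $m>N$. Let each $Y_j^n$ be a function of $U_{E_j}$. Then
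$(\bar R,\bar D)\in\A_n^\circ$ if $\Delta_l\le D_l$ for all $l$ and
\begin{equation}
\tfrac1n I(X_I^n;U_I|U_{E_j\setminus I})\le R_I\quad\text{for every cut }(j,I).
\label{eq:BT}
\end{equation}
For problem `TPC', Jana's region $\A_n^*$ imposes \eqref{eq:BT} only for
$I\subseteq I_M$, together with
\begin{equation}
\tfrac1n I(X_I^n;U_I|U_{I_{N'}\setminus(I_M\cup I)})\le R_I,
\qquad\emptyset\ne I\subseteq I_N\setminus I_M.
\label{eq:help}
\end{equation}
We have $\A_n^*\subseteq\A_n^\circ$. Indeed, for $C$ disjoint from $I$,
\[
I(X_I^n;U_I|U_C)=H(U_I|U_C)-\sum_{m\in I}H(U_m|X_m^n).
\]
With $I'=I\cap I_M$ and $I''=I\setminus I_M$, the chain rule gives
\[
H(U_I|U_{I_{N'}\setminus I})\le
H(U_{I''}|U_{I_{N'}\setminus(I_M\cup I'')})+H(U_{I'}|U_{I_{N'}\setminus I'}).
\]
Thus \eqref{eq:BT} for $I$ follows from \eqref{eq:BT} for $I'$ and
\eqref{eq:help} for $I''$.

\subsection{Summary}

The settings and their descriptions compare as follows.
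\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
\bf Source & \bf Decoders & \bf Ref.~\cite{Jana} & \bf This paper\\
\hline
Memoryless & One & Infinite order & First order\\
Memoryless & Several & Not treated & First order\\
Markov with (S1) & One & Not treated & First order\\
Markov with (S1), (S2) & Several & Not treated & First order\\
\hline
\end{tabular}
\end{center}
A single decoder is understood here to hear all terminals.

\section{First Order Coding Theorem}
\label{sec:results}

\subsection{The Description}

Terminal $m$ is given a memory $V_m$, an updated memory $V'_m$ on the same
alphabet, and an output $Z_m$. Decoder $j$ is given two variables $B_j,B'_j$ on
a common alphabet, which form a memory running backward in time. A \emph{first
order law} is a distribution
\begin{equation}
\pi(\bar v)\,\sigma(\bar x|\bar v)\prod_{m=1}^{N'}q_m(z_m,v'_m|x_m,v_m)
\prod_j\kappa_j(b'_j|v'_{E_j}),
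\label{eq:law}
\end{equation}
together with functions $B_j=\beta_j(Z_{E_j},B'_j)$ and
$Y_j=\psi_j(Z_{E_j},B'_j)$, such that:
\begin{itemize}
\item[(F1)] $(\bar V,B_j)$ and $(\bar V',B'_j)$ have the same distribution, for
each $j$.
\item[(F2)] $\sigma(\cdot|\bar V')=p(\cdot|\bar X)$ almost surely.
\item[(F3)] $H(X_{J\cap E_j}|Z_{E_j},B'_j)=0$ for each $j$.
\end{itemize}
For a memoryless source and under (F1), condition (F2) just says that
$\bar X\sim p$ is independent of $\bar V$. Let $\Ad$ be the set of
$(\bar R,\bar D)$ for which some first order law satisfies
\begin{align}
I(X_I,V_I;Z_I|Z_{E_j\setminus I},B'_j)&\le R_I\quad\text{for every cut }(j,I),
\label{eq:R}\\
\E\,d_l(\bar X,Y_{j(l)})&\le D_l\quad\text{for }l\in I_L.
\label{eq:D}
\end{align}
With constant memories, these are the one-letter Berger--Tung conditions.

\begin{theorem}
\label{th:main}
Under (S1) and (S2), the set $\Ad$ is convex, it contains every $\A_n^\circ$,
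and
\[
\A=\overline{\Ad}.
\]
In particular, for each of the twelve problems of \cite{Jana},
$\conv\A^*\subseteq\Ad\subseteq\A$.
\end{theorem}

\subsection{Comparison with Finite Orders}

The first of these inclusions can be strict.

\begin{theorem}
\label{th:strict}
There is an instance of problem `TPC' with $M=3$, $K=0$, $J=\emptyset$, $L=1$,
nine-letter sources and binary side information for which the following hold.
\begin{itemize}
\item[(a)] $(\bar R,0)\in\A$ if and only if all $R_m\ge0$ and
$R_m+R_{m'}\ge\frac32$ for $m\ne m'$. All such points lie in $\Ad$. The point
$\bar R=(\frac34,\frac34,\frac34)$, which has the least sum rate, is attained
with auxiliary alphabets of at most nine letters.
\item[(b)] For every $n\ge1$,
\[
\frac94+\frac1{100n}\le\inf\{R_1+R_2+R_3:(\bar R,0)\in\A_n^*\}
\le\frac94+\frac3{4n}.
\]
\end{itemize}
\end{theorem}

Hence the closure in Jana's theorem cannot be dropped, even after time sharing.

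\subsection{Uniform Approximation}

At a prescribed accuracy, one block length and one alphabet size serve all
sources.

\begin{theorem}
\label{th:unif}
In problem `TPC', fix $M$, $K$, $J$, the terminal alphabets and $\e>0$. There is
an $n_0$ such that
\[
\A+\e\subseteq\A_n^*\qquad(n\ge n_0)
\]
for every source law $p$ and every finite family of $[0,1]$-valued distortion
criteria. Each point of $\A+\e$ is attained by a first order law whose auxiliary
alphabets have at most $n_0|\bar\X|^{n_0}+1$ letters.
\end{theorem}

The proof uses compactness and gives no value for $n_0$.

\section{Fundamental Principle}
\label{sec:funda}

\subsection{Statement}

We need a form of the Berger--Tung theorem that permits dependent blocks,
several decoders and lossless recovery. Put
$\gamma_b=\log(b\log|\bar\X|+1)+4$.

\begin{theorem}
\label{th:funda}
Assume (S1) and fix $b\ge1$. Let $Q$ be independent of the source. Given
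$(\bar X^b,Q)$, let the $U_m$ be independent, with the law of $U_m$ depending
only on $(X_m^b,Q)$. For each $j$, suppose that $X^b_{J\cap E_j}$ and $Y_j^b$
are functions of $(U_{E_j},Q)$. If $\Delta_l\le D_l$ at length $b$ for all $l$,
and
\begin{equation}
I(X_I^b;U_I|U_{E_j\setminus I},Q)+|I|\gamma_b\le bR_I
\quad\text{for every cut }(j,I),
\label{eq:funda}
\end{equation}
then $(\bar R,\bar D)\in\A$.
\end{theorem}

\subsection{Necessary Ingredients}

We use Cover's random binning \cite{Cover} and the strong functional
representation lemma.

\begin{lemma}[Li and El Gamal \cite{LE}]
\label{le:sfrl}
Any pair $(X,U)$ of finite random variables can be realized as
$U=\varphi(X,\Omega)$, where $\Omega$ is finite and independent of $X$, and
\[
H(U|\Omega)\le I(X;U)+\log(I(X;U)+1)+4.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:funda}}

Fix a value of $Q$ and apply Lemma~\ref{le:sfrl} to each pair $(X_m^b,U_m)$.
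Take the $\Omega_m$ independent of one another and of the source. This preserves
the law of $(\bar X^b,\bar U)$, and
\[
I(X_m^b;\Omega_m|U_m)=H(U_m|\Omega_m)-I(X_m^b;U_m)\le\gamma_b.
\]
Consider a cut $(j,I)$ and write $E=E_j$. Since $(X_I^b,\Omega_I)$ determines
$U_I$,
\begin{align*}
H(U_I|U_{E\setminus I},\bar\Omega)
&\le I(X_I^b;U_I|U_{E\setminus I},\Omega_I)\\
&\le I(X_I^b;U_I|U_{E\setminus I})+I(X_I^b;\Omega_I|U_E).
\end{align*}
Given $(\bar X^b,\bar U)$, the $\Omega_m$ are independent, and the law of
$\Omega_m$ depends only on $(X_m^b,U_m)$. The last term is therefore at most
\[
\sum_{m\in I}\bigl[H(\Omega_m|U_m)-H(\Omega_m|X_m^b,U_m)\bigr]\le|I|\gamma_b.
\]
Average over $Q$ and put $\Omega=(Q,\bar\Omega)$. By \eqref{eq:funda},
\begin{equation}
H(U_I|U_{E\setminus I},\Omega)\le bR_I.
\label{eq:SW}
\end{equation}

Now take $n'$ consecutive blocks of length $b$. For block $k$, give all parties
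an independent copy $\Omega(k)$ of $\Omega$, and form $U_m(k)$ from it and from
the $k$-th block of terminal $m$. For $m>N$, the decoders do this themselves. By
(S1), the pairs consisting of a source block and its $\Omega(k)$ form an
irreducible finite Markov chain, so the law of large numbers applies.

Fix $\eta>0$. Encoder $m$ assigns its sequences $u_m^{n'}$ independently and
uniformly to $\lceil2^{n'(bR_m+2\eta)}\rceil$ bins, and sends the bin index.
Decoder $j$ looks for a unique tuple of sequences in the received bins that
satisfies
\[
-\sum_{k=1}^{n'}\log P\bigl(u_I(k)|u_{E\setminus I}(k),\Omega(k)\bigr)
\le n'(bR_I+\eta)
\]
for all of its cuts, where $P$ is the law of one block. By \eqref{eq:SW}, the
true tuple passes with probability tending to one. Among tuples that are wrong
in exactly the components $I$, at most $2^{n'(bR_I+\eta)}$ pass. Each of them
falls in the received bins with probability at most $2^{-n'(bR_I+2\eta)}$.

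Thus, with probability tending to one, every decoder recovers its $U_E^{n'}$,
and hence its lossless sources, and every empirical distortion is at most
$D_l+\eta$. Fix $\Omega^{n'}$ and bin assignments for which the probability of
this event is at least its average. This gives deterministic codes. If the
length is not a multiple of $b$, the encoders send the remaining letters
uncompressed, at vanishing cost. Since $\eta$ was arbitrary,
$(\bar R,\bar D)\in\A$. \qed

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

To mix two first order laws, attach a common label in $\{1,2\}$ to all
$V_m,V'_m,B_j,B'_j$. Let each kernel and function follow the law named by the
label, and keep the label fixed. Conditions (F1)--(F3) are preserved. Since
$B'_j$ reveals the label, the left sides of \eqref{eq:R} and \eqref{eq:D} are
averaged. Hence $\Ad$ is convex.

\subsection{Inner Bound $\A\supseteq\overline{\Ad}$}

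Fix a first order law that satisfies \eqref{eq:R} and \eqref{eq:D}. We run it
for $b$ steps. Draw $\bar V(1)\sim\pi$. For each $j$, draw a random table
$\Gamma_j$ with $\Gamma_j(v_{E_j})\sim\kappa_j(\cdot|v_{E_j})$. These draws are
independent of one another and of the source, and $Q$ denotes their collection.

For $t=1,\dots,b$, terminal $m$ uses private randomness to draw
\[
(Z_m(t),V_m(t+1))\sim q_m(\cdot,\cdot|X_m(t),V_m(t)).
\]
Put $U_m=(Z_m^b,V_m(b+1))$. Then $\bar U$ has the conditional independence
required in Theorem~\ref{th:funda}. Fix a decoder and omit its index. From
$(U_E,Q)$ it computes $B(b+1)=\Gamma(V_E(b+1))$ and then, for $t=b,\dots,1$,
\[
B(t)=\beta(Z_E(t),B(t+1)),\qquad Y(t)=\psi(Z_E(t),B(t+1)).
\]
We compare the tuples
\[
\Xi(t)=(\bar V(t),\bar X(t),\bar Z(t),\bar V(t+1),B(t+1)),\qquad
\Xi=(\bar V,\bar X,\bar Z,\bar V',B').
\]

\begin{lemma}
\label{le:run}
Each $\Xi(t)$ lies almost surely in the support of $\Xi$. The distance between
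their laws is at most $\delta_t$, where $\delta_t\to0$ and $\delta_t$ does not
depend on $b$.
\end{lemma}

\begin{proof}
By (F1), any $\bar v$ with $\pi(\bar v)>0$ is a possible value of $\bar V'$. By
(F2), $\sigma(\cdot|\bar v)$ is then a row of $p$, and so has the common support
of (S1). Every $\bar X(t)$ lies in that support. By induction on $t$, the first
four entries of $\Xi(t)$ lie in the support of $(\bar V,\bar X,\bar Z,\bar V')$.

Let $\mathcal F_t=(\bar V^t,\bar X^{t-1},\bar Z^{t-1})$. For $t\ge2$, the law of
$\bar X(t)$ given $\mathcal F_t$ is $p(\cdot|\bar X(t-1))$, which equals
$\sigma(\cdot|\bar V(t))$ by (F2). We claim that
\begin{equation}
\Pr\{B(t)=\cdot\mid\mathcal F_t\}=\kappa(\cdot|V_E(t)),\qquad2\le t\le b+1.
\label{eq:back}
\end{equation}
This holds at $b+1$ by construction. Suppose it holds at $t+1$, where $t\ge2$.
Then the law of $\Xi(t)$ given $\mathcal F_t$ is that of $\Xi$ given
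$\bar V=\bar V(t)$. By (F1), the law of $B$ given $\bar V$ is
$\kappa(\cdot|V_E)$, so \eqref{eq:back} holds at $t$. The support assertion now
follows for all $t$, including $t=1$. Moreover, we may take $\delta_1=1$ and,
for $t\ge2$, let $\delta_t$ be the distance of the law of $\bar V(t)$ from
$\pi$.

From time $2$ onward, $\bar V(t)$ is a Markov chain with kernel
$P_{\bar V'|\bar V}$, for which $\pi$ is invariant. The support of $\pi$ is thus
a union of closed irreducible classes. Within each class, the cyclic subclasses
have equal $\pi$-mass. The step from time $1$ to time $2$ may use a different
kernel, but it uses only transitions allowed by $P_{\bar V'|\bar V}$. It
therefore moves each cyclic subclass into the next. So the law of $\bar V(2)$
gives every subclass the same mass as $\pi$ does. The convergence theorem for
finite Markov chains now gives $\delta_t\to0$.
\end{proof}

By the support assertion and (F3), $(U_E,Q)$ determines $X^b_{J\cap E}$. By the
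distance bound, $\limsup_b\Delta_l\le D_l$. For the rates, removing $V_I(b+1)$
from $U_I$ gives
\begin{equation}
I(X_I^b;U_I|U_{E\setminus I},Q)\le\log|\bar{\mathcal V}|
+H(Z_I^b|Z^b_{E\setminus I})-H(Z_I^b|X_I^b,Q).
\label{eq:split}
\end{equation}
Expand the first entropy backward in time. Since $B(b+1)$ and $Z_E(t+1;b)$
determine $B(t+1)$,
\begin{align*}
H(Z_I^b|Z^b_{E\setminus I})
&\le\log|\mathcal B|+H(Z_I^b|Z^b_{E\setminus I},B(b+1))\\
&\le\log|\mathcal B|+\sum_{t=1}^bH(Z_I(t)|Z_{E\setminus I}(t),B(t+1)).
\end{align*}
Expand the second entropy forward in time, and condition on $V_I(t)$ as well:
\[
H(Z_I^b|X_I^b,Q)\ge\sum_{t=1}^bH(Z_I(t)|Z_I^{t-1},X_I^b,Q,V_I(t))
=\sum_{t=1}^bH(Z_I(t)|X_I(t),V_I(t)).
\]
Insert both bounds in \eqref{eq:split}. Lemma~\ref{le:run} and continuity of
entropy yield
\begin{align*}
\limsup_{b\to\infty}\tfrac1bI(X_I^b;U_I|U_{E\setminus I},Q)
&\le H(Z_I|Z_{E\setminus I},B')-H(Z_I|X_I,V_I)\\
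&\le I(X_I,V_I;Z_I|Z_{E\setminus I},B')\le R_I.
\end{align*}
Since $\gamma_b/b\to0$, Theorem~\ref{th:funda} applies to
$(\bar R+\e,\bar D+\e)$ for any $\e>0$ and large $b$. As $\A$ is closed,
$\overline{\Ad}\subseteq\A$. \qed

\subsection{Outer Bound $\A\subseteq\overline{\Ad}$}

\begin{lemma}
\label{le:fold}
$\A_n^\circ\subseteq\Ad$ for every $n$.
\end{lemma}

\begin{proof}
Take source letters $\bar X(0;2n)$. Apply the given test channels to
$\bar X(1;n)$ to get $\bar U$, and independently to $\bar X(n+1;2n)$ to get
$\bar U^+$. Let the phase $\Phi$ be uniform on $I_n$ and independent of these
variables. On $\Phi=t$, put
\[
\bar X=\bar X(t),\quad V_m=(t,X_m(0;t-1)),\quad B_j=(t,U_{E_j}),\quad Y_j=Y_j(t),
\]
and, with $*$ a new symbol,
\[
(Z_m,V'_m,B'_j)=
\begin{cases}
\bigl(*,\ (t+1,X_m(0;t)),\ (t+1,U_{E_j})\bigr),&t<n,\\[2pt]
\bigl(U_m,\ (1,X_m(n)),\ (1,U^+_{E_j})\bigr),&t=n.
\end{cases}
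\]
The law of $\bar X$ given $\bar V$ is the row of $p$ indexed by the last stored
letter, which gives (F2). Each pair $(Z_m,V'_m)$ is generated locally from
$(X_m,V_m)$. By (S2), the conditional law of the letters of $E_j$ after time
$t$, given $\bar X(0;t)$, depends only on $X_{E_j}(t)$. Hence the law of $B'_j$
given $(\bar V,\bar X,\bar Z,\bar V')$ depends only on $V'_{E_j}$. Call this law
$\kappa_j$. Making the $B'_j$ conditionally independent, as \eqref{eq:law}
requires, changes no quantity that concerns a single decoder.

Condition (F1) holds because the source is stationary and the phase is uniform.
The pair $(Z_{E_j},B'_j)$ determines $(\Phi,U_{E_j})$, and hence $B_j$, $Y_j$
and $X_{J\cap E_j}$. So (F3) holds, and the left side of \eqref{eq:D} is
$\Delta_l$. Finally, $B'_j$ reveals $\Phi$, and $Z_I$ is constant unless
$\Phi=n$. The left side of \eqref{eq:R} therefore equals
\[
\tfrac1n\bigl[H(U_I|U_{E_j\setminus I},U^+_{E_j})-H(U_I|X_I^n)\bigr]
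\le\tfrac1nI(X_I^n;U_I|U_{E_j\setminus I}).\qedhere
\]
\end{proof}

The \emph{symbol error} of a code is the probability that $X_{J\cap E_j}(t)$ is
estimated wrongly, averaged over $t$ and maximized over $j$. Put
$\phi(\eta)=h(\eta)+\eta\log|\bar\X|$. The next lemma is the Fano argument of
\cite{Jana}, applied letter by letter.

\begin{lemma}
\label{le:code}
If a code of length $n$ has rates $\bar\rho$, distortions $\bar\Delta$ and
symbol error at most $\eta\le\frac12$, then
$(\bar\rho+\phi(\eta),\bar\Delta)\in\A_n^\circ$. In problem `TPC' this point
also lies in $\A_n^*$. One may take $|\mathcal U_m|\le|\X_m|^n$.
\end{lemma}

\begin{proof}
Write $F_m=f_m(X_m^n)$. Put $U_m=F_m$ for $m\in I_N\setminus J$ and $U_m=X_m^n$
otherwise. For a cut $(j,I)$, the pair $(F_I,U_{E_j\setminus I})$ determines the
input of decoder $j$. By Fano's inequality and concavity of $h$,
\[
H(U_I|U_{E_j\setminus I})\le H(F_I)+H(X^n_{J\cap I}|F_I,U_{E_j\setminus I})
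\le n\rho_I+n\phi(\eta).
\]
This gives \eqref{eq:BT}. For \eqref{eq:help}, use $H(U_I)\le n\rho_I$.
\end{proof}

If $(\bar R,\bar D)\in\A$, the two lemmas put
$(\bar R+\e+\phi(\e),\bar D+\e)$ in $\Ad$ for every $\e\in(0,\frac12]$. Letting
$\e\to0$ completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Theorem \ref{th:strict}}
\label{sec:strict}

\subsection{The Source}

Fix $\alpha\in\F_8\setminus\F_2$ and a blank symbol $\bot$. The side information
$S$ is a fair bit. If $S=0$, then $X_1=X_2=X_3=\bot$. If $S=1$, then $X_1$ and
$T$ are independent and uniform on $\F_8$, and
\begin{equation}
X_2=X_1+T,\qquad X_3=X_1+\alpha T.
\label{eq:shares}
\end{equation}
Let $\tau(\bar x)=x_1+x_2$ if both letters lie in $\F_8$, and let
$\tau(\bar x)=\bot$ otherwise. The distortion $d(\bar x,y)$ is $1$ if
$\tau(y)\ne\tau(\bar x)$ and $0$ otherwise. Thus the decoder is to estimate
$\tau(\bar X)$.

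\subsection{The Region at Zero Distortion}

Given $S=1$, each $X_m$ is independent of $T$. Hence
$H(\tau(\bar X)|X_m,S)=\frac32$. If one encoder's block is revealed to the
decoder, Fano's inequality shows that the other two rates must sum to at least
$\frac32$. The resulting polyhedron of nonnegative rates has as vertices
$(\frac34,\frac34,\frac34)$ and the permutations of $(0,\frac32,\frac32)$. Any
two of the letters \eqref{eq:shares} determine $T$, so the latter vertices lie
in $\A_1^*$. Since $\Ad$ is convex and allows rates to be increased, part (a)
follows once we attain the symmetric vertex.

Let $(V_1,V_2,V_3)$ be an independent copy of $(X_1,X_2,X_3)$. Let $V_4$ be
constant and $Z_4=S$. For $m\le3$, put
\[
(Z_m,V'_m)=
\begin{cases}
(\bot,\ V_m),&X_m=\bot,\\
(\bot,\ X_m),&X_m\ne\bot,\ V_m=\bot,\\
(V_m+X_m^2,\ \bot),&X_m\ne\bot,\ V_m\ne\bot.
\end{cases}
\]
The output in the third case is linear over $\F_2$ but not over $\F_8$, a device
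familiar from the repair of Reed--Solomon codes \cite{GW}. The three cases have
probabilities $\frac12,\frac14,\frac14$. The new memories are blank with
probability $\frac12$ and otherwise have the law \eqref{eq:shares}, so $\bar V'$
has the law of $\bar V$.

Put $B'=\tau(\bar V')$ and $B=\tau(\bar V)$, so that (F1) holds. The pair
$(S,B')$ identifies the case. We check that $(\bar Z,B')$ determines both $B$
and $\tau(\bar X)$. In the first case, $B=B'$ and $\tau(\bar X)=\bot$. In the
second, $B=\bot$ and $\tau(\bar X)=B'$. In the third,
\begin{equation}
Z_1+Z_2=B+T^2,\qquad Z_1+Z_3=\alpha B+\alpha^2T^2.
\label{eq:solve}
\end{equation}
These equations determine $(B,T)$, because $\alpha^2\ne\alpha$ and squaring is a
bijection of $\F_8$. The distortion is therefore zero. The left side of
\eqref{eq:R} is at most $H(Z_I|S,B')\le\frac34|I|$. This proves (a).

\subsection{The Loss at Order $n$}

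The following lemma is proved in Appendix~\ref{app:parity}. Its first bound is a
form of the download bound for secret sharing \cite{HLKB}.

\begin{lemma}
\label{le:parity}
Let $X_1,T$ be independent and uniform on $\F_8^k$, and define $X_2,X_3$ by
\eqref{eq:shares}. Let $\bar U=(U_1,U_2,U_3)$ have conditional law
$\prod_mq_m(u_m|x_m)$, and suppose that $\bar U$ determines $T$. Then
$I(\bar X;\bar U)\ge\frac92k$. If $k$ is odd, then
$I(\bar X;\bar U)\ge\frac92k+\frac1{50}$.
\end{lemma}

Let $(\bar R,0)\in\A_n^*$. Given $S^n$, the lemma applies to the $k$ positions
that are not blank. The number $k$ has mean $n/2$ and is odd with probability
$\frac12$. Hence
\[
n(R_1+R_2+R_3)\ge I(X_{I_3}^n;U_{I_3}|S^n)\ge\tfrac94n+\tfrac1{100}.
\]
For the upper bound, group the nonblank positions in pairs. By \eqref{eq:solve},
each pair costs nine bits in total. If one position is left over, encoders $1$
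and $2$ send their letters, which costs six bits. The mean total is
$\frac92\cdot\frac n2+\frac32\cdot\frac12$. The rates
$R_m=\frac1nH(U_m|S^n)$ satisfy \eqref{eq:BT}, and (b) follows. \qed

\section{Proof of Theorem \ref{th:unif}}
\label{sec:unif}

In this section and the next we consider problem `TPC'. Deleting unused
messages, we may restrict attention to codes with
$|\mathcal M_m|\le|\X_m|^n$. For a code $c$ and a source law $p$, let $\nu(c,p)$
be the joint law of a source letter and the decoder's outputs for that letter,
averaged over time. It determines the distortions and the symbol error, and each
of these changes by at most $\|\nu-\nu'\|$ when $\nu$ is replaced by $\nu'$.

Let $\C(p)$ be the closure of the set of pairs $(\bar\rho(c),\nu(c,p))$. We
measure distance by the largest of the rate differences and $\|\nu-\nu'\|$. The
set $\C(p)$ is compact. It is also convex, because codes can be concatenated.
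The next lemma is in the spirit of the continuity results in \cite{GE,CW}.

\begin{lemma}
\label{le:plant}
If $0<\theta<1$ and $p'\ge(1-\theta)p$ pointwise, then every point of $\C(p')$
is within distance $\theta$ of a point of $\C(p)$ with the same rates.
\end{lemma}

\begin{proof}
Write $p'=(1-\theta)p+\theta r$, where $r$ is a probability law. Independently
at each time, with probability $\theta$, overwrite the whole source letter by a
sample from $r$ known to all parties. This turns the source $p$ into the source
$p'$. Now apply a code $c'$. For each outcome of the shared randomness, the
result is a deterministic code for $p$ with the rates of $c'$. The average of
their laws $\nu$ is within $\theta$ of $\nu(c',p')$, since each letter is
changed with probability at most $\theta$. Convexity and compactness of $\C(p)$
finish the proof.
\end{proof}

Choose $\theta\in(0,\frac1{10}]$ with $5\theta+\phi(5\theta)\le\e$. For each
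$p$, choose a finite set $\mathcal N(p)$ of codes whose pairs form a
$\theta$-net of $\C(p)$, and let $\ell(p)$ be their greatest length. The
conditions
\[
\|p'-p\|<\theta/\ell(p),\qquad
p'(\bar x)>(1-\theta)p(\bar x)\ \text{ whenever }p(\bar x)>0
\]define an open neighborhood $O(p)$ of $p$ in the simplex.

Let $p'\in O(p)$ and let $c'$ be any code. By Lemma~\ref{le:plant}, some
$c\in\mathcal N(p)$ has $\bar\rho(c)\le\bar\rho(c')+\theta$ and
$\|\nu(c,p)-\nu(c',p')\|\le2\theta$. Also,
$\|\nu(c,p')-\nu(c,p)\|\le\ell(p)\|p'-p\|\le\theta$. Therefore
\[
\|\nu(c,p')-\nu(c',p')\|\le3\theta.
\]
Finitely many of the sets $O(p)$ cover the simplex. Let $\ell$ be the largest
$\ell(p)$ among them, and put $n_0=\lceil\ell/\theta\rceil$.

Now take any source law $p'$, any criteria and any achievable
$(\bar R,\bar D)$. Choose a code $c'$ that achieves this pair to accuracy
$\theta$, and choose $c$ as above from a member of the finite cover. For
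$n\ge n_0$, repeat $c$ as often as possible and give constant outputs at the
remaining positions, of which there are at most $\theta n$. The resulting code
has rates at most $\bar R+2\theta$, distortions at most $\bar D+5\theta$ and
symbol error at most $5\theta$. By Lemma~\ref{le:code},
$(\bar R+\e,\bar D+\e)\in\A_n^*$. For $n=n_0$, the construction of
Lemma~\ref{le:fold} has the stated alphabet sizes. \qed

\section{Application to Conferencing Encoders}
\label{sec:conf}

We now relax the requirement that the encoders do not cooperate. Questions of
this kind are known as edge removal problems; see \cite{KK}.

\medskip\noindent\textbf{\emph{Problem Statement}:} Before encoding, the
encoders of problem `TPC' run a deterministic interactive protocol of at most
$k$ bits. Each bit depends on the speaker's source block and on the earlier
bits, which also determine who speaks. The transcripts then partition
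$\prod_{m\le N}\X_m^n$ into at most $2^k$ boxes $C_1\times\dots\times C_N$. A
different code may be used for each transcript, and the decoder learns the
transcript free of charge. The scheme \emph{fails} if the estimate of $X_J^n$ is
wrong or if $\frac1n\sum_td_l(\bar X(t),Y(t))>D_l$ for some $l$.

\begin{theorem}
\label{th:conf}
Suppose $p(\bar x)>0$ for all $\bar x$. For infinitely many $n$, let there be a
scheme with rates at most $\bar R$, a conference of at most $k_n\ge1$ bits and
failure probability $\lambda_n$. If $k_n/n\to0$ and
$k_n^{-1}\log(1/\lambda_n)\to\infty$, then
$(\bar R,\bar D)\in\A=\overline{\Ad}$.
\end{theorem}

This covers bounded conferences with vanishing failure probability, and
sublinear conferences with exponentially small failure probability.

\begin{proof}
The idea is to move the source blocks into one fixed box without communicating.
Let $p_m$ be the law of $X_m$ and fix $\xi\in(0,1)$. For $m\le N$, let
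$\Lambda_m$ be the channel that keeps its input with probability $1-\xi$ and
otherwise redraws it from $p_m$. Its matrix is invertible and fixes $p_m$. Let
$p_\xi$ be the signed measure that these channels, acting independently and
leaving $S$ unchanged, carry to $p$. Then $p_\xi\to p$ as $\xi\to0$. Since $p$
is positive, $p_\xi$ is a probability law for small $\xi$. Its one-terminal
marginals are the $p_m$.

Write $k=k_n$. Some box has $p^n$-probability at least $2^{-k}$, so its sides
satisfy $p_m^n(C_m)\ge2^{-k}$. Put $g_m(x^n)=\Lambda_m^n(C_m|x^n)>0$. We use the
following case of reverse hypercontractivity \cite{MOS}, a tool applied to
converses in \cite{LHV}. For every $f\ge0$, with expectations under $p_m^n$,
\[
\E\log(\Lambda_m^nf)\ge\xi^{-1}\log\E f^{\xi}.
\]
For the indicator of $C_m$ this gives $\E\log(1/g_m)\le k/\xi$. By Markov's
inequality,
\begin{equation}
\Pr\{g_m(X_m^n)<2^{-k/\xi^2}\}\le\xi.
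\label{eq:reach}
\end{equation}

Define a randomized code for the source $p_\xi$, with no conference, as follows.
Encoder $m$ draws $\tilde X_m^n$ from $\Lambda_m^n(\cdot|X_m^n)$ conditioned on
$C_m$, and the code of the chosen box is applied to these blocks. Let
$\mathcal E$ be the event that the new blocks lie in the box and that either the
code fails on them or more than $2N\xi n$ positions have been changed.

Without the conditioning, the new blocks together with $S^n$ would have law
$p^n$. By Hoeffding's inequality, $\mathcal E$ would then have probability at
most $\lambda_n+e^{-2N^2\xi^2n}$. Conditioning multiplies the probability of
each outcome in the box by $\prod_mg_m(X_m^n)^{-1}$. By \eqref{eq:reach} and the
hypotheses,
\[
\Pr\{\mathcal E\}\le N\xi+2^{Nk/\xi^2}\bigl(\lambda_n+e^{-2N^2\xi^2n}\bigr)
\le2N\xi
\]
for large $n$. The randomized code thus has distortions at most $\bar D+4N\xi$
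and symbol error at most $4N\xi$. It is a mixture of deterministic codes, so its
pair $(\bar\rho,\nu)$ lies in $\C(p_\xi)$.

Finally, $p_\xi\ge(1-\theta)p$ for some $\theta$ that tends to zero with $\xi$.
Lemma~\ref{le:plant} therefore gives, for every $\e>0$, an ordinary code for $p$
with rates at most $\bar R+\e$, distortions at most $\bar D+\e$ and symbol error
at most $\e$. By Lemmas~\ref{le:code} and \ref{le:fold},
$(\bar R,\bar D)\in\overline{\Ad}$.
\end{proof}

\section{Conclusion}
\label{sec:end}

Up to closure, the twelve problems of \cite{Jana} are described by Berger--Tung
inequalities for a single source letter, once the terminals and the decoder are
given stationary memories. The same description covers several decoders and
Markov sources under (S1) and (S2). Small memories can reach points that no
finite block length reaches. In general, however, our outer bound stores whole
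source blocks in the memories, and Theorem~\ref{th:unif} limits their size only
for a fixed accuracy and without an effective bound. We have not determined
whether (S1) can be dropped, nor whether Theorem~\ref{th:conf} holds for
positive sources under the sole assumptions $k_n=o(n)$ and $\lambda_n\to0$.

\appendix
\section{Proof of Lemma \ref{le:parity}}
\label{app:parity}

Put $g=3k$, $a_m=I(X_m;U_m)$ and $r=I(X_1;\bar U|T)$. Since $\bar U$ determines
$T$ and the test channels are independent,
\[
g+r=I(\bar X;\bar U)\le a_1+a_2+a_3.
\]
Each pair $(X_m,U_m)$ is independent of $T$, and given $T$ the letters $X_m$ and
$X_1$ determine each other. Thus $a_m=I(X_1;U_m|T)\le r$. With $\delta=r-g/2$,
we obtain
\begin{equation}
0\le\sum_{m=1}^3(r-a_m)\le2\delta,\qquad
I(\bar X;\bar U)=\tfrac32g+\delta,\qquad|a_1-g/2|\le\delta.
\label{eq:delta}
\end{equation}
This proves the first bound.

For laws $\mu,\nu$ on the additive group $\F_8^k\cong\F_2^g$, the entropic Ruzsa
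distance is
\[
d[\mu;\nu]=H(\mu*\nu)-\tfrac12H(\mu)-\tfrac12H(\nu).
\]
Convolution does not decrease entropy, so
\begin{equation}
|H(\mu)-H(\nu)|\le2\,d[\mu;\nu].
\label{eq:ruzsa}
\end{equation}
Gowers, Green, Manners and Tao \cite[Theorem 1.8]{GGMT} proved that for any such
$\mu,\nu$ there is a subgroup $G$ whose uniform law $\upsilon_G$ satisfies
\begin{equation}
d[\mu;\upsilon_G]+d[\nu;\upsilon_G]\le11\,d[\mu;\nu].
\label{eq:pfr}
\end{equation}

The pairs $(X_1,U_1)$ and $(X_2,U_2)$ are independent, so
\[
I(T;U_1,U_2)=a_1+a_2-I(X_1;U_1,U_2|T)\ge a_1+a_2-r.
\]
Let $\mu_u$ be the law of $X_1$ given $U_1=u$, and let $\nu_w$ be the law of
$X_2$ given $U_2=w$. Since $T=X_1+X_2$,
\[
\E\,d[\mu_{U_1};\nu_{U_2}]=H(T|U_1,U_2)-g+\tfrac12(a_1+a_2)
\le r-\tfrac12(a_1+a_2)\le\delta.
\]
Fix $w$ with $\E\,d[\mu_{U_1};\nu_w]\le\delta$. Averaging \eqref{eq:ruzsa} over
$U_1$ gives $|g-a_1-H(\nu_w)|\le2\delta$. Some $u$ has
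$d[\mu_u;\nu_w]\le\delta$, so \eqref{eq:pfr} and \eqref{eq:ruzsa} give a
subgroup $G$ with $\bigl|H(\nu_w)-\log|G|\bigr|\le22\delta$. Together with
\eqref{eq:delta}, these estimates yield
\[
\bigl|g/2-\log|G|\bigr|\le25\delta.
\]
If $k$ is odd, then $g$ is odd, whereas $\log|G|$ is an integer. Hence
$\delta\ge\frac1{50}$. \qed

\end{document}
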